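\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent{\bf Proof:\ }}{\ $\Box$\medskip}
\newcommand{\CardPath}{\mbox{\sc CardPath}}
\newcommand{\Slide}{\mbox{\sc Slide}}
\newcommand{\SlideCount}{\mbox{\sc SlideCount}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}

\begin{document}

\title{CARDPATH of Fixed Arity: A Linear Time Propagator\\ and the Limits of Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \CardPath\ constraint counts the windows of length $k$, in a sequence of $n$ variables, that satisfy a given constraint. Its standard complete propagator carries a counter along the sequence and takes $O(n^2d^k)$ time for domains of size $d$. We prove that the possible counts are periodic except near their two extremes, and use this to enforce generalised arc consistency (GAC) in $O(k^3nd^k)$ time. For fixed arity and a fixed set of values, we also give a CNF decomposition of size $O(n\log^3 n)$ on which unit propagation enforces GAC. Both results remain true if a monotone \Slide\ constraint is added. With an arbitrary fixed \Slide\ constraint, propagators and decompositions differ. A randomised propagator maintains GAC down a whole branch in $O(n^{3/2}\log^2 n)$ expected time. For one pair of binary constraints on four values, however, every CNF decomposition enforcing GAC has size $\Omega(n^2/\log^4 n)$.
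\end{abstract}

\section{INTRODUCTION}

Many rules in rostering and production planning count the occurrences of a pattern. A contract may grant a nurse exactly four long weekends, or a paint shop may plan for a given number of colour changes. The \CardPath\ constraint \cite{bc} expresses such rules. It counts the windows of $k$ consecutive variables on which some constraint holds.

Bessiere, Hebrard, Hnich, Kiziltan and Walsh \cite{slide} singled out the case \Slide, where the constraint must hold on every window. They proposed it as a general means of encoding sequence constraints, and argued that such encodings can compete with specialised propagators. In particular, they obtained a complete propagator for \CardPath\ by sliding a running count along the sequence. This count takes up to $n$ values, so the cost rises from $O(nd^k)$ for \Slide\ to $O(n^2d^k)$ for \CardPath\ \cite{param}. To our knowledge, the extra factor has been removed for general constraints only when $k=2$ \cite{seqbin}.

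We ask whether this factor is needed, either by a propagator or by an encoding. There are three parts to the answer. First, we prove an intermediate value theorem for counts. It applies to any collection of constraints of bounded arity in which each variable occurs a bounded number of times. Apart from a bounded margin at each extreme, a single small congruence decides which counts are possible. We determine exactly which \Slide\ constraints can be added without losing this kind of regularity, and call them \emph{flexible}. Monotone constraints are flexible.

Second, we use the theorem to propagate \CardPath\ in time linear in $n$, and to decompose it into nearly linearly many clauses. A flexible \Slide\ may be included in both cases.

Third, we consider \CardPath\ together with an arbitrary \Slide. In the worst case the encoding of \cite{slide} is then optimal among CNF decompositions, up to logarithmic factors, and yet a specialised propagator is polynomially faster. The lower bound needs no complexity assumption. Table~\ref{tab} collects the bounds.

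\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
 & one call & whole branch & CNF size\\
\hline
running count \cite{param,slide} & $O(n^2)$ & $O(n^2)$ & $O(n^2)$\\
no or flexible \Slide & $O(n)$ & $O(n\log^3 n)$ & $O(n\log^3 n)$\\
arbitrary \Slide & $O(n\log^2 n)$ & $O(n^{3/2}\log^2 n)\,^1$ & $\Omega(n^2/\log^4 n)\,^2$\\
\hline
\end{tabular}
\caption{GAC on \CardPath\ conjoined with a \Slide, for fixed arity and values ($^1$ expected time, $^2$ for one pair of constraints).}
\label{tab}
\end{table}

\section{COUNTING DOWN A SEQUENCE}

Each variable $X$ has a finite domain $D(X)$. A \emph{support} of a constraint is a satisfying assignment drawn from the domains. To enforce \emph{generalised arc consistency} (GAC) is to remove exactly the values that occur in no support, and to fail if there is no support. We write $[a,b]$ for an interval of integers, and $A+B$ and $A-B$ for sets of sums and differences. Running times are for a word RAM on which a constraint check takes unit time.

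Take variables $X_1,\ldots,X_n$ with at most $d$ values each, and let $k\ge2$. There are $n'=n-k+1$ \emph{windows} $X_i,\ldots,X_{i+k-1}$. Let $C$ and $H$ be constraints of arity $k$. Then $\CardPath(N,[X_1,\ldots,X_n],C)$ says that exactly $N$ windows satisfy $C$, and $\Slide(H,[X_1,\ldots,X_n])$ says that all windows satisfy $H$. We call their conjunction $\SlideCount(C,H)$, and assume $D(N)\subseteq[0,n']$. When $H$ is always true, this is just \CardPath. By \emph{fixed} $C$ and $H$ we mean that the arity and the set of values are constants.

The \emph{path graph} has layers $0,\ldots,n'$. Layer $a$ has a node for each tuple of initial values of $X_{a+1},\ldots,X_{a+k-1}$. Each assignment to window $a+1$ that uses current values and satisfies $H$ is an arc. It leads from its first $k-1$ values in layer $a$ to its last $k-1$ values in layer $a+1$. Its weight is 1 if it satisfies $C$, and 0 otherwise. There are $O(nd^k)$ arcs. Supports correspond to paths from the first layer to the last whose weight is in $D(N)$. To \emph{unfold} the graph is to pair each node with a counter for the weight so far. A forward and a backward search of the unfolded graph enforce GAC in $O(n^2d^k)$ time.

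Following \cite{circuit}, a \emph{decomposition} is a CNF formula with a Boolean variable for each value of each variable, and any number of auxiliary variables. Suppose the removed values are set to false. If there is no support, unit propagation must reach a conflict. Otherwise it must reach no conflict, and the values that end up false must be exactly the unsupported ones. The \emph{size} is the number of occurrences of literals. Networks of bounded arity constraints, given by their allowed tuples, translate into CNF with linear overhead and the same pruning \cite{bacchus}. They are therefore covered by our lower bound.

The difficulty with \CardPath\ is that the possible counts need not form an interval. For example, let $k\ge 3$, and let $C$ hold iff the window contains a 1, or contains a 2 anywhere but in its last position. Let $n=jk+k-1$. Give $X_k,X_{2k},\ldots,X_{jk}$ the domain $\{0,1,2\}$, and fix the other variables to 0. Each free variable contributes $0$, $k$ or $k-1$. For $k=4$ and large $j$, the counts are $0,3,4,6,7,8,\ldots$ In general $k^2-3k+1$ is not a count. If the value 2 is deleted everywhere, only multiples of $k$ remain. So there can be holes near an extreme, and holes caused by a congruence. We show next that there are no others.

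\section{WHICH COUNTS ARE POSSIBLE}

The argument does not need a sequence. Consider any finite network whose constraints are either \emph{hard} or \emph{counted}. A \emph{solution} is an assignment $x$ from the domains that satisfies the hard constraints. Its \emph{count} $f(x)$ is the number of counted constraints that it satisfies. Let $\lo$ and $\hi$ be the least and greatest counts of solutions. Two variables are adjacent if they share a constraint of either kind, and $B_\rho(i)$ is the ball of radius $\rho$ around variable $i$ in this graph.

An assignment $z$ is \emph{between} $x$ and $y$ if $z_j\in\{x_j,y_j\}$ for all $j$. The network is \emph{$r$-flexible} if, for all solutions $x,y$ and every variable $i$, some solution $z$ between $x$ and $y$ has $z_i=y_i$ and agrees with $x$ outside $B_r(i)$. We call this a \emph{step} from $x$ towards $y$ at $i$. Flexibility is preserved when domains shrink.

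A network without hard constraints is 0-flexible. A hard constraint is \emph{monotone}, for a given order on the values, if it stays satisfied whenever a value is lowered \cite{slide}. If all hard constraints are monotone for one order, the network is 1-flexible. To see this, put $z_i=y_i$, put $z_j=\min(x_j,y_j)$ for the neighbours $j$ of $i$, and keep $x$ elsewhere. Then $z\le y$ on constraints containing $i$, and $z\le x$ on all others.

Fix an $r$-flexible network that has a solution. Let $K\ge1$ be an integer such that no ball of radius $7r+4$ meets more than $K$ counted constraints. A change inside one such ball alters the count by at most $K$. We use two observations.

\emph{Copying.} Starting from $x$, step towards $y$ at each variable of a set $U$ in turn. Agreement with $y$ is never lost. The resulting solution thus equals $y$ on $U$, and equals $x$ at distance more than $r$ from $U$.

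\emph{Independence.} Suppose several solutions differ from a solution $x$ on sets that are pairwise at distance at least 2. No constraint meets two of the sets. Any selection of these changes can therefore be made at once. The result is a solution, and the changes in the count add up.

Our first lemma says that a residue can be corrected by a small change.

\begin{lemma}\label{repair}
Let $x,w$ be solutions and $q\ge1$. Some solution $z$ between $x$ and $w$ has $f(z)\equiv f(w)\pmod q$ and differs from $x$ only inside at most $q-1$ balls of radius $2r+1$.
\end{lemma}
\begin{proof}
Among the solutions between $x$ and $w$ with this residue, let $z$ differ from $x$ on the fewest variables. Let $P$ be a maximal set of such variables at pairwise distance at least $2r+2$. The balls of radius $2r+1$ around $P$ cover all the differences.

Suppose $|P|\ge q$. The steps from $z$ towards $x$ at $q$ members of $P$ are independent. Any $q$ integers have a nonempty subfamily whose sum is divisible by $q$, since two of their $q+1$ prefix sums are congruent. Some nonempty selection of the steps thus keeps the residue. It gives a solution between $x$ and $w$ that is closer to $x$, a contradiction.
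\end{proof}

A \emph{switch} of size $q\ge1$ with centre $c$ is a pair of solutions $u,v$ that agree outside $B_r(c)$ and have $f(v)-f(u)=q$. Necessarily $q\le K$. The \emph{site} of the switch is $B_{r+1}(c)$. It is \emph{off} in a solution that agrees with $u$ on the site, and \emph{on} in one that agrees with $v$ there. Every constraint that meets $B_r(c)$ lies within the site. Hence turning a switch from off to on, in any solution, gives a solution and adds $q$ to the count. Turning it from on to off subtracts $q$.

\begin{lemma}\label{switches}
If $\hi-\lo\ge4K^3$, there are $4K$ switches of one size whose centres are pairwise at distance more than $6r+4$.
\end{lemma}
\begin{proof}
Let $P$ be a maximal set of centres of switches with this separation. Let $U$ contain the variables within distance $6r+4$ of $P$, so that every centre of a switch is in $U$. Take solutions $x,y$ with counts $\lo,\hi$, and copy $y$ into $x$ on $U$. This changes only $|P|$ balls of radius $7r+4$, so the count rises by at most $K|P|$. Now complete the walk to $y$ by steps at the variables outside $U$. None of these changes the count, as it would then be a switch. Thus $K|P|\ge\hi-\lo$, and $|P|\ge4K^2$. There are at most $K$ sizes, so one occurs at $4K$ members of $P$.
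\end{proof}

\begin{theorem}\label{ivt}
In an $r$-flexible network with $K$ as above and $\hi-\lo\ge4K^3$, there is a modulus $q\in[1,K]$ with the following property. Let $w$ be any solution and $i$ any variable. If
\[
\lo+5K^2\le t\le\hi-5K^2\qquad\text{and}\qquad t\equiv f(w)\pmod q,
\]
then some solution with count exactly $t$ agrees with $w$ at $i$.
\end{theorem}
\begin{proof}
Take the switches of Lemma~\ref{switches}, and let $q$ be their size. Choose $2K$ of them to be off and $2K$ to be on.

Start with a solution of count $\lo$. Copy into it, on each site in turn, the chosen state of that switch. Each copy changes only a ball of radius $2r+1$ around the centre, which misses the other sites. Then step towards $w$ at $i$. The result $x^-$ has count at most $\lo+(4K+1)K\le t$. The same operations on a solution of count $\hi$ give $x^+$ with count at least $t$. Both solutions have $w_i$ at $i$, and both have the chosen state on every site that misses $B_r(i)$.

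Walk from $x^-$ to $x^+$ by steps. Each alters the count by at most $K$, so some solution $x$ between $x^-$ and $x^+$ has $|f(x)-t|\le K$. Apply Lemma~\ref{repair} to $x$ and $w$. We obtain a solution $z$ with
\[
z_i=w_i,\qquad f(z)\equiv t\pmod q,\qquad |f(z)-t|\le K+(q-1)K=qK.
\]

A ball of radius at most $2r+1$ meets at most one site, since otherwise two centres would be within distance $6r+4$. So $B_r(i)$ and the balls of Lemma~\ref{repair} together meet at most $q\le K$ sites. Among the other switches, at least $K$ are off in $z$ and at least $K$ are on, and none of their sites contains $i$. Turning $|t-f(z)|/q\le K$ of them in the appropriate direction gives count $t$.
\end{proof}

Call a set of integers \emph{$Q$-convex} if, whenever $a<t<b$ are congruent modulo $Q$ and $a,b$ are in the set, so is $t$.

\begin{corollary}\label{convex}
The counts of an $r$-flexible network form a $Q$-convex set for $Q=5K^3\cdot K!$.
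\end{corollary}
\begin{proof}
If $a<t<b$ are congruent modulo $Q$ and $a,b$ are counts, then $\lo+Q\le t\le\hi-Q$. Also $t\equiv a$ modulo every $q\le K$. Theorem~\ref{ivt} applies.
\end{proof}

Theorem~\ref{ivt} is useful even when $\lo$ and $\hi$ are hard to compute. Suppose that $r$, the arities, the domain sizes and the number of constraints on each variable are bounded. Given solutions $x,y$ and a number $t\in[f(x)+5K^3,f(y)-5K^3]$, we can decide in polynomial time whether $t$ is a count. Indeed, it is a count iff its residue is attained modulo each $q\le K$. By Lemma~\ref{repair}, this can be tested by changing $x$ in a bounded number of balls.

We return to sequences. A constraint $H$ on a finite set of values is \emph{$r$-flexible} if posting it on every window gives an $r$-flexible network for every $n$. It is \emph{flexible} if this holds for some $r$. A ball of radius $\rho$ meets at most $(2\rho+1)k$ windows. For $\SlideCount(C,H)$ we can thus take
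\[
K=(14r+9)k .
\]
For \CardPath, Theorem~\ref{ivt} has a margin of $O(k^2)$ and a modulus of $O(k)$. The example in Section~2 shows that both orders are needed. Flexibility is needed as well, if the counted constraints may vary along the sequence.

\begin{theorem}\label{iff}
Fix $H$. Consider the networks with $H$ on every window, arbitrary length and domains, and at most six arbitrary counted constraints on each window. There is a $Q$ for which all their sets of counts are $Q$-convex iff $H$ is flexible.
\end{theorem}
\begin{proof}
If $H$ is flexible, use Corollary~\ref{convex}. For the converse, let $x,y$ be solutions on a sequence with $\ell$ windows. A \emph{splice} from $x$ to $y$ is a solution between them that agrees with $x$ on the first window and with $y$ on the last.

Suppose that, for some $\ell$, every such pair has a splice. We claim that $H$ is flexible. Given solutions $x,y$ of any length and a variable $i$, take a window $W$ containing $i$. Splice from $x$ to $y$ on the $\ell$ windows ending with $W$, splice from $y$ to $x$ on the $\ell$ windows starting with $W$, and use $x$ elsewhere. If one side has too few windows, use $y$ on all of that side. Consecutive pieces overlap in a whole window, so this is a solution. It differs from $x$ only within distance $\ell+k$ of $i$, which proves the claim.

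Now let $H$ be inflexible and $Q$ arbitrary. There are solutions $x,y$ on $Q$ windows with no splice from $x$ to $y$. Set $D(X_j)=\{x_j,y_j\}$. In no solution does a window agreeing with $x$ come at or before a window agreeing with $y$. Otherwise we could use $x$ to the left and $y$ to the right and get a splice.

Let $h(z)$ be the number of windows where $z$ agrees with $y$, plus the number where it does not agree with $x$. If the first window agrees with $x$, then $h(z)<Q$. If the last agrees with $y$, then $h(z)>Q$. Let $f(z)$ be $2h(z)$, plus one for each of these two exclusive events. This takes at most six counted constraints per window. We have $f(x)=1$ and $f(y)=4Q+1$, but $2Q+1$ is not a count.
\end{proof}

\section{PROPAGATING CARDPATH}

Theorem~\ref{ivt} lets us replace the running count by a few small counters. Two of them record the distance from an extreme, and the others record a residue.

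\begin{theorem}\label{linear}
GAC can be enforced on \CardPath\ in $O(k^3nd^k)$ time. Given that $H$ is $r$-flexible, it can be enforced on $\SlideCount(C,H)$ in $O((r+1)^3k^3nd^k)$ time.
\end{theorem}
\begin{proof}
Let $K=(14r+9)k$ and $M=5K^3$. For each node $p$ of the path graph, compute the least weight $\mu(p)$ and the greatest weight of a path from the first layer to $p$. Discard the unreachable nodes, and fail if the last layer is empty. We now know $\lo$ and $\hi$. Call $t\in D(N)$ \emph{low} if $t<\lo+M$, \emph{high} if $t>\hi-M$, and \emph{central} otherwise. We treat the three kinds separately, and keep a value if it has a support of any kind.

Consider a solution with a low count that passes through $p$. The weight of its prefix up to $p$ is in $[\mu(p),\mu(p)+M-1]$. Otherwise, replacing this prefix by a lightest one would give a count below $\lo$. We therefore unfold the graph with just these $M$ counter values at each node $p$. A forward and a backward search find exactly the values with a low support. High counts are symmetric.

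For the central counts, take each $q\in[1,K]$ in turn and unfold the graph with a counter modulo $q$. Mark a value of $X_i$ if it occurs in a solution whose count is congruent to a central member of $D(N)$. Mark a central member of $D(N)$ if it is congruent to the count of a solution. A value with a central support is marked for every $q$. Conversely, suppose a value is marked for every $q$. There is then a central number, so $\hi-\lo\ge2M\ge4K^3$. The value is marked for the modulus of Theorem~\ref{ivt}, and that theorem gives it a central support. We need not know which modulus this is.

The unfolded graphs have $O((M+K^2)nd^k)$ arcs in total, and the work is linear in this bound.
\end{proof}

For fixed $k$, \CardPath\ thus meets the $O(nd^k)$ bound proved in \cite{slide} for its special case \Slide.

\section{DECOMPOSING CARDPATH}

The propagator above measures counts from $\lo$ and $\hi$, which move as domains shrink. A decomposition must be written down once for all domains, so it needs a different construction.

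We split the layers in half recursively. For each resulting range of layers $[a,b]$, take nodes $p$ in layer $a$ and $p'$ in layer $b$. The \emph{inside set} $I_{ab}(p,p')$ contains the weights of the paths from $p$ to $p'$. The \emph{outside set} $O_{ab}(p,p')$ contains those $s\in[0,b-a]$ with $\alpha+s+\beta\in D(N)$ for some weight $\alpha$ of a path from the first layer to $p$ and some weight $\beta$ of a path from $p'$ to the last layer. The sets $I_{a,a+1}$ are read off the arcs, and $O_{0n'}(p,p')=D(N)$. If $[a,b]$ is split at $c$, then
\begin{equation}\label{rec}
\begin{aligned}
I_{ab}(p,p'')&=\textstyle\bigcup_{p'}\bigl(I_{ac}(p,p')+I_{cb}(p',p'')\bigr),\\
O_{ac}(p,p')&=[0,c-a]\cap\textstyle\bigcup_{p''}\bigl(O_{ab}(p,p'')-I_{cb}(p',p'')\bigr),\\
O_{cb}(p',p'')&=[0,b-c]\cap\textstyle\bigcup_{p}\bigl(O_{ab}(p,p'')-I_{ac}(p,p')\bigr).
\end{aligned}
\end{equation}
An arc from $p$ in layer $a$ to $p'$ lies on a support iff its weight is in $O_{a,a+1}(p,p')$. A value of $X_i$ is supported iff it occurs in such an arc. A member of $D(N)$ is supported iff it is in some set $I_{0n'}(p,p')$. All this holds for any $H$.

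Each sum or difference in (\ref{rec}) has an inside set as an argument. When $H$ is flexible, Corollary~\ref{convex} makes that set an interval within each residue class. The outside sets have no such structure, as $D(N)$ is arbitrary. We therefore need to add an arbitrary set to an interval. Sets are given by their characteristic vectors, and a \emph{monotone circuit} has only binary AND and OR gates.

\begin{lemma}\label{interval}
There is a monotone circuit of size $O(m\log^2m)$ that, given $A,I\subseteq[0,m-1]$, outputs $A+I$ whenever $I$ is an interval or is empty.
\end{lemma}
\begin{proof}
Assume that $m$ is a power of two. For each power of two $L\le m$ we build a circuit $F_L$ of size $O(m\log m)$. Its output always contains $A+I$, and equals $A+I$ if $I$ is empty or is an interval with $L\le|I|<2L$. The intersection of these outputs is then correct.

Cut $[0,m-1]$ into blocks of length $L$. Let $A_b=\{j\in[0,L-1]:bL+j\in A\}$, and define $I_b$ likewise. Write $\widehat S$ for the smallest interval containing $S$, which is empty if $S$ is. Let $A'=\bigcup_b(bL+\widehat{A_b})$. For $e\in\{0,1,2\}$ put
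\[
P_e=\{b: b\equiv e\!\!\pmod 3,\ I_b\ne\emptyset\},\qquad J_e=\bigcup_{b\equiv e\ (\mathrm{mod}\ 3)}I_b .
\]
Let $P_e^*$ contain the numbers in $[0,m/L-1]$ each of whose binary digits equals the corresponding digit of some member of $P_e$. The output of $F_L$ is
\[
\bigcup_e\bigl(A'+\widehat{J_e}+\{bL:b\in P_e^*\}\bigr).
\]

This contains $A+I$, and is empty if $I$ is. Suppose $I$ is an interval with $L\le|I|<2L$. It meets at most three consecutive blocks. So for each $e$, either $J_e$ is empty, or $P_e^*=P_e$ is a singleton and $\widehat{J_e}=J_e$. The output is therefore $A'+I$. If $a,a'\in A$ lie in one block, then $|a-a'|<|I|$, so $(a+I)\cup(a'+I)$ is an interval. Hence $A'+I=A+I$.

It remains to count gates. For nonempty $A_b$ and $J_e$, we have
\[
\widehat{A_b}+\widehat{J_e}=[\min A_b+\min J_e,\ \max A_b+\max J_e].
\]
The prefix ORs and suffix ORs of a nonempty set $S\subseteq[0,L-1]$ are sorted vectors with $L-\min S$ and $\max S+1$ ones. Merging two sorted vectors adds their numbers of ones, and takes $O(L\log 2L)$ monotone gates \cite{batcher}. Two merges thus give the two comparisons that define the interval, for every position. We conjoin them with the tests that $A_b$ and $J_e$ are nonempty. Over all blocks this computes $A'+\widehat{J_e}$ with $O(m\log m)$ gates.

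Finally, we use one stage for each binary digit $j$. The stage passes on the current set if some member of $P_e$ has 0 in digit $j$. It also passes on that set shifted by $2^jL$ if some member has 1 there. Both conditions are ORs of inputs, so each stage takes $O(m)$ gates.
\end{proof}

\begin{theorem}\label{cnf}
For fixed $C$ and fixed flexible $H$, $\SlideCount(C,H)$ has a decomposition of size $O(n\log^3n)$. In particular, so does \CardPath\ with fixed $C$.
\end{theorem}
\begin{proof}
An inside set is the set of counts on a shorter sequence with some variables fixed. By Corollary~\ref{convex}, it is $Q$-convex for a constant $Q$, whatever the domains. So is its reflection, which turns a difference into a sum. Split both arguments of a sum in (\ref{rec}) into residue classes modulo $Q$. The sum is then computed by $Q^2$ copies of the circuit of Lemma~\ref{interval}. A range of $m$ layers has a constant number of sums, and so needs $O(m\log^2m)$ gates. Adding over the $O(\log n)$ levels gives a monotone circuit of size $O(n\log^3n)$. Its inputs say which values are present, and its outputs say which are supported.

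We turn this into clauses in the usual way \cite{circuit}. For $g=g_1\vee g_2$, post $\neg g\vee g_1\vee g_2$. For $g=g_1\wedge g_2$, post $\neg g\vee g_1$ and $\neg g\vee g_2$. A wire that is constantly false gets a unit clause. Post also that each value implies its output, and that each variable has at least one value.

Unit propagation falsifies every gate that evaluates to false on the current domains. It therefore falsifies every unsupported value, and reaches a conflict if there is no support. Conversely, take any support and evaluate the circuit on the corresponding singleton domains. This satisfies all the clauses and makes the removed values false. So unit propagation neither reaches a conflict nor falsifies a value of this support.
\end{proof}

Unit propagation down a branch takes time linear in the size of the formula. This decomposition thus maintains GAC in $O(n\log^3n)$ time per branch.

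\section{CARDPATH WITH AN ARBITRARY SLIDE}

Without flexibility, the domains can describe any set of counts. Take four values {\em start}, {\em work}, {\em stop} and {\em rest}. Let the binary constraint $H_0$ allow each value to be followed by the next in this cyclic order, and also allow {\em work} and {\em rest} to repeat. Let $C_0(X_i,X_{i+1})$ hold iff $X_i=\mathit{work}$.

For $A\subseteq[1,m]$, a \emph{segment of order $m$ offering $A$} has $m+3$ variables. The first is fixed to {\em start} and the last to {\em rest}. The $m+1$ variables in between may take {\em work} or {\em rest}, and the $(a+1)$th of them may also take {\em stop} if $a\in A$. An assignment satisfying $H_0$ uses exactly one {\em stop}, and contributes the corresponding $a$ to the count. Consecutive segments are independent.

We need a dense set that contains no large set of differences. Sets of this kind were used by Grinchuk and Sergeev \cite{gs}. We include a proof.

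\begin{lemma}\label{thin}
Let $s=\lceil4\log_2(2m)\rceil+2$ and $h=2s^2$. There is a set $A\subseteq[1,m]$ with $|A|\ge m/2$ such that no $U,V\subseteq[1,2m]$ of size $h$ have $V-U\subseteq A$.
\end{lemma}
\begin{proof}
Given $U,V$ of size $h$, fix $U'\subseteq U$ of size $s$. Choose $s$ members $v$ of $V$ in turn, so that each $v-U'$ has at least $s/2$ elements outside the union $W$ of the earlier such sets. This is possible because $\sum_v|(v-U')\cap W|\le s|W|<s^3$, so fewer than $2s^2$ choices of $v$ are bad. Thus $V-U$ contains a set $V'-U'$ with $|U'|=|V'|=s$ and $|V'-U'|\ge s^2/2$.

There are at most $(2m)^{2s}$ such pairs $U',V'$. A uniformly random $A\subseteq[1,m]$ contains one of their difference sets with probability at most $(2m)^{2s}2^{-s^2/2}\le2^{-s}<1/2$. It has size at least $m/2$ with probability at least $1/2$.
\end{proof}

\begin{theorem}\label{lower}
Every decomposition of $\SlideCount(C_0,H_0)$ has size $\Omega(n^2/\log^4n)$. This remains true when $N$ is fixed to a suitable value depending on $n$.
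\end{theorem}
\begin{proof}
Split long clauses into chains of ternary clauses using new variables. This multiplies the size by a constant and does not change unit propagation on the old variables. Each derived literal now has at most two premises.

Let $m=\lfloor(n-9)/4\rfloor$ be large, and take $A$ and $h$ from Lemma~\ref{thin}. Put $T=A+[1,m]$ and fix $N=2m+1$. We use three segments, and fix any remaining variables to {\em rest}. The first two have order $m$ and offer $A$ and $[1,m]$. The third has order $2m$ and offers $\{2m+1-t:t\in Z\}$ for a set $Z\subseteq T$. Let $R(Z)$ be a run of unit propagation from these domains. If $Z\ne\emptyset$ there is a support, so the run has no conflict. For $u\in[1,m]$, let $\lambda_u$ be the literal saying that the {\em stop} for $u$ in the second segment is pruned. For nonempty $Z$, the run $R(Z)$ makes $\lambda_u$ true iff $Z\cap(u+A)=\emptyset$.

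For any literal $\lambda$, define
\[
\nu(\lambda)=\{t\in T: R(\{t\})\text{ does not make }\lambda\text{ true}\}.
\]
Then $\nu(\lambda_u)=u+A$. Write $R_u$ for the run with $Z=T\setminus(u+A)$. This set is nonempty, as $|T|\ge|A|+m-1$. We have three facts.
\begin{enumerate}
\item If $R_u$ makes $\lambda$ true, then $\nu(\lambda)\subseteq u+A$. Indeed, for $t\in T\setminus(u+A)$, the run $R(\{t\})$ starts with all the initial literals of $R_u$.
\item An initial literal $\lambda$ of $R_u$ has $|\nu(\lambda)|\le1$, since it is initial in all but at most one of the runs $R(\{t\})$.
\item If $R_u$ derives $\lambda$, then each $t\in\nu(\lambda)$ is in $\nu(\lambda')$ for one of its premises $\lambda'$. Otherwise $R(\{t\})$ would derive $\lambda$ from the same clause.
\end{enumerate}

Call $\lambda$ \emph{heavy} if $|\nu(\lambda)|\ge h$, and \emph{light} otherwise. As $m$ is large, $\lambda_u$ is heavy. For each $t\in u+A$, trace the derivation of $\lambda_u$ in $R_u$ backwards through literals whose sets contain $t$. By facts 2 and 3, we reach a light premise of a heavy literal. The light premises of one heavy literal account for fewer than $2h$ numbers $t$. So $R_u$ derives at least $|A|/(2h)$ heavy literals.

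Suppose a heavy literal $\lambda$ is derived in $R_u$ for all $u\in U$. By fact 1, $\nu(\lambda)-U\subseteq A$, and Lemma~\ref{thin} gives $|U|<h$. Summing over the $m$ runs, the formula contains at least $m|A|/(2h^2)\ge m^2/(4h^2)$ distinct literals. Since $h=O(\log^2n)$, the bound follows.
\end{proof}

A specialised propagator escapes this bound, as it can compute the sums in (\ref{rec}) by fast convolution. Recomputing them at every node of a branch could again take quadratic time. We avoid this by watching one random representation of each sum.

\begin{lemma}\label{decr}
Let $A,B\subseteq[0,m-1]$ undergo a sequence of deletions that does not depend on our random choices. We can report, after each deletion and without error, the numbers that leave $A+B$. The expected total time is $O(m^{3/2}\log^2m)$.
\end{lemma}
\begin{proof}
Work in phases of $\tau=\lceil\sqrt m\log m\rceil$ deletions. At the start of a phase, one convolution gives the number $w(t)$ of representations $t=a+b$ for every $t$, in $O(m\log m)$ time.

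We also draw a representation of each $t$ with $w(t)>0$, by the sampling method of \cite{seidel}. A trial keeps each member of $A$ independently with probability $2^{-j}$. Two convolutions give, for each $t$, the number of surviving representations and the sum of their first terms. If exactly one survives, we know it. Make $O(\log m)$ trials for each $j\in[1,\lceil\log_2m\rceil+1]$, and keep the first representation found for $t$. By symmetry it is uniform. When $1/4<w(t)2^{-j}\le1/2$, a trial succeeds with probability at least $1/8$. So we find none for $t$ with probability at most $1/m$. This work takes $O(m\log^3m)$ time per phase, and $O(m^{3/2}\log^2m)$ in all.

Attach each $t$ to the two terms of its representation. It becomes \emph{active} for the rest of the phase when one of them is deleted, or at once if no representation was found. At that moment we compute its current number of representations from $w(t)$ and the deletions made in this phase. We update this number in constant time at each later deletion, and report $t$ when it reaches zero. An inactive $t$ still has a representation, so the reports are exact. An active $t$ costs $O(\tau)$ in the phase.

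If a phase reduces the number of representations of $t$ from $w>0$ to $w'$, then $t$ becomes active with probability at most $(w-w')/w+1/m$. The first terms sum, over all phases, to at most $1+\frac12+\cdots+\frac1m$. So each $t$ is active in $O(\log m)$ phases in expectation. The total cost is $O(m\tau\log m)$.
\end{proof}

\begin{theorem}\label{general}
For any fixed $C$ and $H$, GAC can be enforced on $\SlideCount(C,H)$ in $O(n\log^2n)$ time. It can be maintained down a branch, without error, in $O(n^{3/2}\log^2n)$ expected time, provided that the solver observes only the pruning done by the propagator.
\end{theorem}
\begin{proof}
For one call, evaluate (\ref{rec}) by fast convolution. Each of the $O(\log n)$ levels takes $O(n\log n)$ time.

Down a branch, all inside and outside sets shrink. Maintain each sum or difference by Lemma~\ref{decr}. Maintain each union, and the supported arcs for each value, by counting. Pass deletions through a queue, with each report sorted. The reports do not depend on the random choices. Hence neither do the decisions of the solver, nor the deletions received by any sum, and the lemma applies. Level $j$ has $O(2^j)$ sums on ranges of length $O(n/2^j)$. The total is $O\bigl(\sum_j2^j(n/2^j)^{3/2}\log^2n\bigr)=O(n^{3/2}\log^2n)$.
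\end{proof}

For $C_0$ and $H_0$, this propagator handles a whole branch in asymptotically less time than it takes to write down any decomposition.

The exponent $3/2$ is tied to a classical problem. Given numbers $\alpha_1,\ldots,\alpha_m$ and $\beta_1,\ldots,\beta_m$, take two segments offering $[1,m]$ and leave $N$ unrestricted. Label their {\em stop} values with these numbers, and delete them in increasing order of label. Then $t\in[2,2m]$ loses its last support at the label $\max_{a+u=t}\min(\alpha_a,\beta_u)$. A smaller exponent would therefore improve on Kosaraju's bound for this $(\max,\min)$ convolution \cite{kosaraju}.

\section{RELATED WORK}

Beldiceanu and Carlsson introduced \CardPath, with an incomplete greedy propagator \cite{bc}. It is a case of the cardinality operator of Van Hentenryck and Deville \cite{vhd}, which is the setting of Theorem~\ref{ivt}. Bessiere et al.\ gave complete propagators using a running count \cite{param,slide}. Our path graph is their intersection encoding, viewed as a layered graph in the manner of Pesant \cite{pesant}.

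The closest work concerns the {\sc SeqBin} constraint of Petit, Beldiceanu and Lorca \cite{petit}, which is essentially \SlideCount\ with $k=2$. Katsirelos, Narodytska and Walsh analysed its sets of path costs, and enforced GAC in $O(nd^2)$ time when the hard constraint is monotone \cite{seqbin}. The idea of exploiting the structure of these sets comes from this work. Theorem~\ref{ivt} provides such structure for every arity and for networks that are not sequences, and Theorem~\ref{iff} identifies the hard constraints that permit it. Beldiceanu, Flener, Pearson and Van Hentenryck gave complete propagators for an upper or a lower bound on the counter of an automaton \cite{regcount}. For an exact count their propagator is incomplete, and they prove NP-hardness by a reduction from subset sum that uses large increments. Theorem~\ref{general} uses only the layered graph, so it also covers fixed automata with increments 0 and 1.

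Several ideas in Section~3 have relatives elsewhere. Setting switches aside to remove a final error is in the spirit of the absorbing method \cite{rrs}. Sets that are periodic away from their extremes arise in dense subset sum \cite{gm}. Flexibility resembles the mixing conditions of symbolic dynamics \cite{briceno}.

Bessiere, Katsirelos, Narodytska and Walsh related decompositions to monotone circuits, and showed that {\sc AllDifferent} has no polynomial size decomposition \cite{circuit}. Their correspondence holds up to a polynomial, so a quadratic bound requires a direct argument about unit propagation. Ours adapts the method of Nechiporuk and Mehlhorn for Boolean sums \cite{mehlhorn,nechiporuk}, which Grinchuk and Sergeev applied to Boolean convolution \cite{gs}. Merging networks are a standard way to encode cardinality constraints \cite{asin}. Divide and conquer with fast convolution, which gives the single call in Theorem~\ref{general}, is also a standard technique.

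\section{CONCLUSIONS}

Away from their extremes, the counts that \CardPath\ can attain are determined by one small congruence. As a result, \CardPath\ of fixed arity can be propagated in time linear in the length of the sequence. Over a fixed set of values it also has a decomposition of nearly linear size. Both results survive the addition of a flexible \Slide. For a general \Slide, the quadratic encoding with a running count can be essentially the best decomposition, although a specialised propagator is polynomially faster even over a whole branch.

We have not run experiments, and our constants are large, especially in Theorem~\ref{cnf}. We have also not classified the inflexible constraints by the size of their decompositions. Some, such as equality, are easy, while $H_0$ is nearly as hard as possible. It would be interesting to know whether any intermediate exponent occurs.

\end{document}
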